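# Shared-Cost Delegation of Pandora's Box: Nearly Tight Logarithmic Bounds for Private Agent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared-cost model of delegated Pandora's box, a principal splits each probing cost with a self-interested agent and commits to a rule for accepting the agent's proposal. Constant delegation gaps are known for constraints with good online contention resolution schemes. When probing is free, they are known for every downward-closed constraint. We study arbitrary downward-closed constraints with costly probing. First, we show that every instance with $n$ elements and rank $r$ has a deterministic mechanism that obtains an $\Omega(1/r+1/\log n)$ fraction of the principal's non-delegated utility. It needs no discount on costs. As in earlier work, the agent breaks ties in favor of the principal. Second, we show that the best possible guarantee is $O(1/r+\log\log n/\log n)$ if acceptance cannot depend on the agent's realized values. This holds for single-proposal mechanisms under any tie-breaking rule, even if the principal knows all distributions and may accept each proposal with a probability of her choice. Our mechanism never reads the agent's realized values, so for this class the bounds are tight in $r$ and tight in $n$ up to a factor of $\log\log n$. In particular, the constant guarantee that this class achieves for free search does not survive search costs.

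## 1 Introduction

We ask how much a principal loses by delegating a costly search whose solutions obey an arbitrary combinatorial constraint. For a running example, take a manufacturer (the principal) who hires a consultant (the agent) to find suppliers (the elements). Auditing a supplier (probing it) costs money and reveals its value to both parties. Only some combinations of suppliers are compatible. The consultant decides whom to audit and then proposes a combination, which the manufacturer accepts or rejects.

Kleinberg and Kleinberg [8] proposed comparing such a principal with one who searches on her own. The worst-case ratio of their utilities is the *delegation gap*. Bechtel, Dughmi, and Patel [6] studied it for the combinatorial version of Weitzman's Pandora's box problem [12, 13]. They found polynomial losses when the division of costs is fixed in advance. They therefore introduced the *shared-cost model*, in which the principal chooses the division. There they obtained constant gaps for matroids, matchings, and knapsacks, and they asked whether their results extend to other downward-closed constraints.

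Two facts point in opposite directions:

- The reduction of [6] needs a greedy online contention resolution scheme [7], and these can be polynomially bad. Suppose the feasible sets are the subsets of $\sqrt n$ disjoint groups of size $\sqrt n$, and each element is active with probability $1/\sqrt n$. Then any scheme selects only $O(\log n)$ of the $\sqrt n$ active elements in expectation.
- Without costs, this obstacle can be avoided. Banihashem, Hajiaghayi, Krysta, and Shin [4] proved a constant gap for *every* downward-closed constraint, and Abdi, Banihashem, Hajiaghayi, and Mittal [1] raised the constant to $29/70$. Free search is thus much easier to delegate than to perform online.

It is natural to hope that cost sharing extends the second fact to costly search.

### Our Models and Results

We work in the shared-cost model of [6]. Call a mechanism *private-value* if its acceptance decision depends only on the proposed elements and their values to the principal. In our example, the manufacturer can read an audit report but cannot verify how much the consultant likes the supplier. Such a mechanism may still be designed with full knowledge of the agent's distributions. All positive results in [1, 6] use private-value mechanisms, as does the constant guarantee of [4].

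Our first result, Theorem 4.7, covers every downward-closed constraint. With ties broken in favor of the principal, a deterministic private-value mechanism obtains an $\Omega(1/r+1/\log n)$ fraction of the non-delegated utility. The result is existential, and we make no claim about running time.

Our second result, Theorem 5.1, shows that this is nearly optimal among private-value mechanisms, even with randomized acceptance. Their gap is $O(1/r+\log\log n/\log n)$. For a principal who knows the distributions, the impossibility in [6] was a factor of $1/2$. The polynomial impossibility for shared costs in [6] concerns a principal who knows nothing about the agent's distributions.

Very little private information is needed. In our hard instance, with probability $1-n^{-\Omega(1)}$, all of the agent's values are given by a known function of the principal's. The proof does use this privacy, however. We do not rule out a constant gap for mechanisms that verify the agent's realized values, or for lotteries over several nonempty solutions.

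### Additional Discussion of Related Work

Combinatorial delegation was introduced in [5], and the cost-free gap for matroids was settled in [2]. For downward-closed constraints, Rubinstein [10] gave an $O(\log n\log r)$-competitive prophet inequality. Rubinstein and Singla [11] showed that adversarial order forces a loss of $\widetilde\Omega(\log^2 n)$, so an adversarial-order prophet inequality cannot supply the factor in Theorem 4.7. They also gave an $O(\log n)$-competitive secretary algorithm. Zhang [14] gives further bounds, including for free order. These online results involve no strategic agent.

Our mechanism borrows several ideas. The cost shares that make the agent indifferent, and the case split by whether he can afford a probe, come from [6]. Taking large values first, assigning random scales to elements, and taking a union bound over selected sets all appear in [11], which builds on [10]. Lemma 4.4 is in the spirit of the container method [9]. Our hard constraint refines the disjoint-groups example of [3], and rare large values that just repay their search costs also drive the impossibilities in [6].

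## 2 Preliminaries

### 2.1 Pandora's Box

Let $E$ be a set of $n\ge 2$ elements and let $\mathcal I\subseteq 2^E$ be downward closed. We delete elements that lie in no feasible set. The *rank* $r$ is the largest size of a feasible set. Element $i$ has an independent value $X_i\ge0$, which is revealed at cost $c_i\ge 0$. A searcher adaptively probes a set $P$, selects a feasible $S\subseteq P$, and earns $X(S)-c(P)$, where $X(S)=\sum_{i\in S}X_i$. We write $\mathrm{OPT}$ for her optimal expected utility.

The *cap value* $\tau_i$ solves $\mathbb E(X_i-\tau_i)^+=c_i$, with $\tau_i=\infty$ if $c_i=0$. We will assume $\mathbb EX_i>c_i$, so $\tau_i>0$. Put $Z_i=\min\{X_i,\tau_i\}$. Singla [12] proves that for every downward-closed constraint,
$$\mathrm{OPT}\le \Gamma:=\mathbb E\max_{S\in\mathcal I}Z(S).\tag{1}$$
For $z\le\tau_i$, the definition of $\tau_i$ gives
$$\mathbb E[X_i\mathbf 1\{X_i\ge z\}]-c_i=\mathbb E[Z_i\mathbf 1\{X_i\ge z\}].\tag{2}$$

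### 2.2 Tail Bounds

Let $N$ be a sum of independent Bernoulli variables. If $\mathbb EN\ge u$, then $\Pr[N=0]\le e^{-u}$. If $\mathbb EN\le u$, then the Chernoff bound gives $\Pr[N\ge6u]\le(e/6)^{6u}\le2^{-6u}$.

## 3 Delegation Model

Each element also has a value $Y_i\ge0$ for the agent. The pairs $(X_i,Y_i)$ are independent across elements and have finite means. The two values of one element may be correlated. Following [6], we assume $\mathbb EX_i>c_i$ and $\mathbb EY_i>c_i$. An *outcome* is a triple $(i,x,y)$, and a *solution* is a set of outcomes whose elements are distinct and form a feasible set.

A *mechanism* specifies a share $c'_i\in[0,c_i]$ for each element and an acceptance probability $q(S)$ for each solution. The agent adaptively probes a set $P$ and proposes one solution $S$ made of outcomes he has found, possibly the empty one. The utilities are
$$q(S)Y(S)-c'(P)\ \text{ for the agent},\qquad q(S)X(S)-c(P)+c'(P)\ \text{ for the principal}.$$
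We call $q(S)Y(S)$ the agent's *reward*. The agent maximizes his expected utility, and $\mathrm{DEL}$ denotes the principal's resulting expected utility.

Among his optimal strategies, the agent chooses one that is best for the principal. The proof of [6, Theorem 6.1] relies on the same convention. Our impossibility result does not need it.

### 3.1 Delegation Gap

A mechanism is *$\alpha$-factor* if $\mathrm{DEL}\ge\alpha\cdot\mathrm{OPT}$. For a family of instances and a class of mechanisms, the delegation gap is the supremum of those $\alpha$ for which every instance has an $\alpha$-factor mechanism in the class.

### 3.2 Model Variants

A mechanism is *deterministic* if $q$ takes values in $\{0,1\}$. General $q$ gives the *binary lottery mechanisms* of [6]. A mechanism is *private-value* if $q(S)$ does not depend on the $y$-coordinates of $S$.

## 4 Shared-Cost Model Delegation

In this section we construct a mechanism for an arbitrary constraint. All mechanisms here are deterministic and private-value. We first describe two ways of steering the agent, and then find a family of solutions that suits both.

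### 4.1 Two Ways to Share Costs

A *label* is a pair $(i,z)$ with $0<z\le\tau_i$. Its *weight* is $z$, and it is *active* if $X_i\ge z$. It is *self-funded* if $\mathbb E[Y_i\mathbf 1\{X_i\ge z\}]>c_i$, and *subsidized* otherwise. One element can have labels of both kinds.

**Lemma 4.1.** *Fix a subsidized label $(i,t_i)$ for each $i$ in a set $F$. Consider a search strategy that probes only elements of $F$ that can feasibly join its selection, and that selects a probed element $i$ exactly when $X_i\ge t_i$. If $S$ is its final selection, then some mechanism has $\mathrm{DEL}\ge\mathbb EZ(S)$.*

*Proof.* Set $c'_i=\mathbb E[Y_i\mathbf 1\{X_i\ge t_i\}]\le c_i$ on $F$, and $c'_i=c_i$ elsewhere. Accept the solutions within $F$ that meet all thresholds. The decision to probe $i$ is independent of its outcome, so every strategy gives the agent at most
$$\mathbb E\sum_{i\in P\cap F}\big(Y_i\mathbf 1\{X_i\ge t_i\}-c_i'\big)=0.$$
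The given strategy attains $0$ and is therefore optimal for him. By (2), it gives the principal at least $\mathbb EZ(S)$. Ties are broken in her favor, so the claim follows. ∎

**Lemma 4.2.** *Suppose $c'_i=c_i$ for all $i$, and let $S$ be the accepted solution (empty after a rejection). Fix a self-funded label $(i,z)$. Almost surely, if $i$ is not in $S$ and adding any outcome of $i$ with $X_i\ge z$ to $S$ gives an acceptable solution, then $(i,z)$ is inactive.*

*Proof.* If $i$ were unprobed, the agent would strictly gain by probing it. If it were probed with $X_i\ge z$, adding it would strictly help the principal without hurting the agent. ∎

Let $\mu=\mathbb E\max_iZ_i$. The usual threshold argument handles a single selection.

**Lemma 4.3.** *Some mechanism has $\mathrm{DEL}\ge\mu/4$.*

*Proof.* Let $t=\mu/2$, so that $\sum_i\mathbb E(Z_i-t)^+\ge\mu/2$. Only elements with $\tau_i\ge t$ contribute to this sum. Split them by the kind of the label $(i,t)$. One part $F$ has $\sum_{i\in F}\mathbb E(Z_i-t)^+\ge\mu/4$.

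If these labels are subsidized, apply Lemma 4.1 to the strategy that stops at the first active one. Otherwise, charge the agent all costs, accept the singletons in $F$ of value at least $t$, and apply Lemma 4.2. In both cases $\mathrm{DEL}\ge\mathbb EZ(S)$, where $S$ contains an element of $F$ with $X_i\ge t$ whenever one exists. Let $p$ be the probability that none exists. Crediting the excess over $t$ when there is exactly one, we get
$$\mathbb EZ(S)\ge(1-p)t+p\sum_{i\in F}\mathbb E(Z_i-t)^+\ge\mu/4.\qquad∎$$

### 4.2 Solutions That Can Be Extended

Put $L=\lceil\log_2n\rceil+2$ and $\Lambda=4L$. From now on, weights are restricted to the $L$ *levels* $2\mu,\mu,\mu/2,\dots$, the smallest of which is at most $\mu/n$. There are at most $nL\le4^L$ labels, and
$$\sum_{j\ge0}4^{Lj}\,2^{-\Lambda(j+1)}\le\frac1{2n}.\tag{3}$$

Let $\mathcal L$ be either the set $\mathcal L_{\rm self}$ of self-funded labels or the set $\mathcal L_{\rm sub}$ of subsidized labels. A *bundle* is a subset $B\subseteq\mathcal L$ whose elements are distinct and form a feasible set. Write $w(B)$ for its total weight. Let $\Gamma(\mathcal L)$ be the expected maximum weight of a bundle of active labels.

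We claim that
$$\Gamma\le2\Gamma(\mathcal L_{\rm self})+2\Gamma(\mathcal L_{\rm sub})+3\mu.\tag{4}$$
To see this, round $Z_i$ down to a level $\hat Z_i$, or to $0$ if it is below all levels. Then $Z_i\le2\hat Z_i+\mu/n+(Z_i-2\mu)^+$. By Markov's inequality, $\max_iZ_i<2\mu$ with probability at least $1/2$, so
$$\mu\ge\sum_i\mathbb E(Z_i-2\mu)^+\Pr\Big[\max_{j\ne i}Z_j<2\mu\Big]\ge\frac12\sum_i\mathbb E(Z_i-2\mu)^+.$$
Splitting the labels $(i,\hat Z_i)$ of an optimal set by kind now gives (4).

The *mass* of a set $K$ of labels is the expected number of elements that have an active label in $K$. Fix a target $T>0$. We define *viable* bundles by induction from larger bundles to smaller ones. Let
$$K(B)=\{e\in\mathcal L\setminus B:\ B\cup\{e\}\text{ is a viable bundle}\}.$$
Then $B$ is viable if $w(B)\ge T$ or if $K(B)$ has mass at least $\Lambda(|B|+1)$.

**Lemma 4.4.** *If the empty bundle is not viable, then $\Gamma(\mathcal L)\le7\Lambda(T+3\mu)$.*

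*Proof.* Consider the event that for every non-viable $B$, fewer than $6\Lambda(|B|+1)$ elements have an active label in $K(B)$. By the Chernoff bound and (3), it fails with probability at most $1/(2n)$. Bundles weigh at most $2\mu n$, so failure contributes at most $\mu$ to $\Gamma(\mathcal L)$.

Suppose the event holds, and let $F$ be a bundle of active labels with weights $z_1\ge z_2\ge\cdots$. We build non-viable bundles $\emptyset=B_0\subset B_1\subset\cdots\subseteq F$ with $|B_j|=j$. Fewer than $7\Lambda(j+1)$ labels of $F$ lie in $B_j\cup K(B_j)$. Hence, if $|F|\ge7\Lambda(j+1)$, one of its first $7\Lambda(j+1)$ labels lies outside that set. Adding this label gives a non-viable $B_{j+1}$ and increases the weight by at least $z_{7\Lambda(j+1)}$.

Non-viable bundles weigh less than $T$, so $\sum_{j\ge1}z_{7\Lambda j}<T$. Cutting $F$ into consecutive blocks of $7\Lambda$ labels gives
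$$w(F)\le7\Lambda\Big(z_1+\sum_{j\ge1}z_{7\Lambda j}\Big)\le7\Lambda(2\mu+T).\qquad∎$$

### 4.3 Delegation for Downward-Closed Constraints

With self-funded labels, we cannot control the order in which the agent searches. Instead, we ensure that he never reaches a dead end.

**Lemma 4.5.** *If the empty bundle is viable for $\mathcal L_{\rm self}$, then some mechanism has $\mathrm{DEL}\ge T/2$.*

*Proof.* Charge the agent all costs. Accept $S$ if there is a viable bundle $B$ on exactly the elements of $S$ such that $x_i\ge z$ for every $(i,z)\in B$.

By Section 2.2 and (3), with probability at least $1/2$, every viable $B$ with $w(B)<T$ has an active label in $K(B)$. On this event, let $B$ be a bundle that certifies the accepted solution $S$. Lemma 4.2 shows that $K(B)$ has no active label. Hence $X(S)\ge w(B)\ge T$. The principal pays nothing, so $\mathrm{DEL}\ge T/2$. ∎

With subsidized labels we control the order, but each element has only one cost share and so must be given one threshold. Choosing it at random thins the labels by a factor of $L$. We can afford this because no union bound over bundles is needed.

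**Lemma 4.6.** *If the empty bundle is viable for $\mathcal L_{\rm sub}$, then some mechanism has $\mathrm{DEL}\ge T/2$.*

*Proof.* Draw independent uniform levels $t_i$. Call a label $e=(i,z)$ a *hit* if $t_i=z$ and $X_i\ge z$. This has probability $p_e=\Pr[X_i\ge z]/L$.

Start with $B=\emptyset$. While $w(B)<T$, test the first untested label of $K(B)$ in some fixed order, and add it to $B$ if it is a hit. The bundle stays viable. The procedure *fails* if it runs out of labels to test.

When $e$ is tested, all earlier tests of its element were misses. Hits on different labels of one element are disjoint events, so $e$ hits with conditional probability at least $p_e$. Let $A$ be the sum of $p_e$ over the tested labels. Since $1-p_e/2\le \exp(-p_e/2)$, the process $\exp(A/2)\,2^{-|B|}$ is a supermartingale starting at $1$. On failure, all of $K(B)$ has been tested, so
$$A\ge\Lambda(|B|+1)/L=4(|B|+1).$$
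The process then exceeds $2$. Thus failure has probability at most $1/2$.

Fix levels $t$ for which the conditional failure probability is at most $1/2$. Testing $(i,z)$ requires a probe only when $z=t_i$. The procedure is therefore a strategy of the form in Lemma 4.1, and its selection satisfies $Z(S)\ge w(B)$. ∎

**Theorem 4.7.** *Consider any instance of the shared-cost model with $n$ elements and a downward-closed constraint of rank $r$, with ties broken in favor of the principal. There is a deterministic private-value mechanism with*
$$\mathrm{DEL}\ge\max\left\{\frac1{4r},\ \frac1{1920(\lceil\log_2n\rceil+2)}\right\}\cdot\mathrm{OPT}.$$

*Proof.* The first bound follows from Lemma 4.3, since $\mathrm{OPT}\le\Gamma\le r\mu$.

For the second, let $T=\Gamma/(120\Lambda)$. If $\mu\ge T$, then Lemma 4.3 gives $T/4=\Gamma/(1920L)$. Otherwise, by (4), one of the two label sets satisfies
$$\Gamma(\mathcal L)\ge(120\Lambda-3)T/4>28\Lambda T\ge7\Lambda(T+3\mu).$$
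By Lemma 4.4, its empty bundle is viable. Lemma 4.5 or Lemma 4.6 then gives $T/2$. ∎

## 5 Shared-Cost Model Impossibility

We now construct an instance in which the principal wants to compare many groups of elements before choosing one. Two rare outcomes prevent her from delegating this comparison.

The first is a *prize*, which repays her search costs but is worthless to the agent. She cannot afford to lose prizes, so she must leave the agent almost no gain from continued search. The second is a *jackpot*, which is very valuable to the agent but looks to her like an ordinary outcome. Jackpots force her to charge a high share for the elements she accepts. The agent pays such a share only if he can use the element right away, and once he can, he will not abandon its group.

**Theorem 5.1.** *For every sufficiently large $k$, there is an instance of the shared-cost model with rank $k$ and $n=2^{\Theta(k\log k)}$ elements such that $\mathrm{OPT}\ge k/2$, while every private-value mechanism has $\mathrm{DEL}\le6$. This includes private-value binary lottery mechanisms and holds for every best response of the agent.*

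### 5.1 The Instance

Set
$$m=2(2k^3)^k,\quad M=m^{100},\quad c=m^{-20},\quad y=m^{-15},\quad J=m^{13},\quad a=m^{-15}/M.$$
There are $m$ *groups*. Each group has $k$ *classes* of $M$ elements, so $n=mkM$. A set is feasible if it lies in one group and has at most one element from each class. Every element has cost $c$ and the following distribution.

| Outcome | Probability | $X_i$ | $Y_i$ |
|---|---|---|---|
| ordinary | $k^{-3}/M$ | $1$ | $y$ |
| jackpot | $a$ | $1$ | $J$ |
| prize | $n^{-2}$ | $cn^2$ | $0$ |
| blank | the remainder | $0$ | $2c$ |

Both means exceed $c$, as the model requires. Let $\nu$ be the probability of a non-blank outcome. We will use
$$M\nu\le2k^{-3},\qquad na=km^{-14},\qquad MaJ=m^{-2}.$$
Every reward is at most $kJ$, and outcomes other than jackpots contribute at most $ky$ to it. In this section, $\widetilde O(\cdot)$ hides factors polynomial in $k$. Such factors are $m^{o(1)}$. We also put $\ell=m^{60}$.

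On her own, the principal can probe until she finds a prize and then select it. If there is no prize, she selects the best feasible set. The expected value of prizes exactly cancels her expected costs. A class contains an ordinary outcome with probability at least $1/(2k^3)$. So with probability at least $1-e^{-2}-1/n\ge1/2$, there is no prize and some group has an ordinary outcome in every class. Hence $\mathrm{OPT}\ge k/2$.

Now fix a private-value mechanism and a best response. We may take the response to be deterministic, since a randomized best response is a mixture of deterministic ones. Let $U^*\ge0$ be the agent's expected utility, $S$ his proposal, and $\rho$ his reward. Let $i_t$ be his $t$-th probe and $h_t$ the history before it. Define $\lambda_t$ as the probability that $S$ omits $i_t$, given $h_t$ and given that $i_t$ is a prize.

Since $U^*\ge0$, the agent's expected payments are at most $\mathbb E\rho\le ky+Jna\le1$. Each probe costs $c$ and yields accepted prize value at most $c(1-\lambda_t)$ in expectation. Writing $N(S)$ for the number of outcomes in $S$ with $X_i=1$, we obtain
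$$\mathrm{DEL}\le\mathbb E[q(S)N(S)]+1-c\,\mathbb E\sum_t\lambda_t.\tag{5}$$
We may assume $\mathrm{DEL}\ge0$, and therefore
$$\mathbb E\sum_t\lambda_t\le(k+1)/c=\widetilde O(m^{20}).\tag{6}$$

We will use the following consequence of optimality. Suppose the agent stops at history $h^*$. Let $\sigma$ be a strategy that starts from an initial segment of $h^*$, and let $U_\sigma$ be its reward minus its payments from that point on. The agent could run $\sigma$ instead of stopping, reusing known outcomes for free. Hence
$$\rho\ge\mathbb E[U_\sigma\mid h^*].\tag{7}$$

### 5.2 Probes Must Be Fairly Priced

Let $i$ be unprobed in a history $h$, and imagine giving the agent a jackpot at $i$. Let $W_i(h)\in[0,J]$ be the largest expected value of $Jq(S')$ minus further payments, over strategies that continue from $h$ and propose a solution $S'$ containing $i$. Other elements in the class of $i$ cannot appear in $S'$. So these strategies need not probe that class, and $W_i(h)$ does not depend on its outcomes. Define the *surplus*
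$$s_i(h)=aW_i(h)-c'_i.$$

If $h'$ is obtained from $h$ by adding blanks, then
$$s_i(h')\le s_i(h)+a\varepsilon,\qquad\text{where }\varepsilon=ck+Jk\nu=\widetilde O(m^{-20}).\tag{8}$$
Indeed, starting from $h$, we can run the strategy for $h'$ while pretending to have seen those blanks. At the end we probe the at most $k$ pretended blanks in its proposal. This costs at most $ck$, and one of them is non-blank with probability at most $k\nu$.

Write $s_t=s_{i_t}(h_t)$. Call probe $t$ *early* if $h_t$ contains no jackpot, and let $\sum'$ denote a sum over early probes.

**Lemma 5.2.** *Both $U^*$ and $\mathbb E\sum'|s_t|$ are $\widetilde O(m^{-13})$.*

*Proof.* Suppose the first jackpot is found at probe $t$. Its conditional expected contribution to the reward, net of all later payments, is at most $W_{i_t}(h_t)$. Further jackpots contribute at most $J(na)^2$ in expectation, and other outcomes contribute at most $ky$. Thus
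$$0\le U^*\le\mathbb E{\sum}'s_t+\widetilde O(m^{-15}).$$
It therefore suffices to show that $\mathbb E\sum's_t^+=\widetilde O(m^{-13})$.

*Bounding the surplus left in a class.* Fix an early probe $t$ and its history, and let $Q$ be the class of $i_t$. Let $G$ consist of the unprobed $j\in Q\setminus\{i_t\}$ with $s_j(h_t)>0$, and put $\Psi_t=\sum_{j\in G}s_j(h_t)$.

Let $\sigma$ start from $h_t$, probe $G$ until it finds a jackpot $j$, and then follow the strategy defining $W_j(h_t)$. Let $\bar U\le U_\sigma$ count all its payments but only the reward from $j$. Condition on $h_t$ and on a prize at $i_t$, an element that $\sigma$ never probes. Each element of $G$ is reached with probability at least $1/2$, so $\mathbb E\bar U\ge\Psi_t/2$.

Let $\mathcal N$ be the event that the agent's actual final history has no jackpot outside $Q$. We have $\bar U\le J\cdot\mathbf 1\{G\text{ contains a jackpot}\}$, so independence across classes gives
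$$\mathbb E[\bar U\mathbf 1_{\mathcal N^c}]\le J\cdot Ma\cdot na=km^{-16}.$$
On $\mathcal N$, the agent can propose a jackpot only by omitting the prize, since both lie in $Q$. By (7),
$$\mathbb E[\bar U\mathbf 1_{\mathcal N}]\le\mathbb E[\rho\mathbf 1_{\mathcal N}]\le ky+J\lambda_t.$$
Together these give
$$\Psi_t\le2J\lambda_t+\widetilde O(m^{-15}).\tag{9}$$

*Summing over probes.* Cut the sequence of early probes after each non-blank outcome, and split each piece by class. Call the resulting subsequences *segments*. Their expected number is at most $mk(1+n\nu)=\widetilde O(m^2)$.

By (8), the probes that follow $t$ in its segment have total positive surplus at most $\Psi_t+Ma\varepsilon$. The first $\ell$ probes of a segment contribute at most $\ell aJ=m^{-42}$. If the segment is longer, average (9) over those $\ell$ probes. In either case,
$$\sum_{t\in\text{segment}}s_t^+\le\frac{2J}{\ell}\sum_{t\in\text{segment}}\lambda_t+\widetilde O(m^{-15}).$$
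Summing over segments and applying (6) proves the lemma. ∎

### 5.3 Cheap Elements Are Rarely Accepted

Call $i$ *cheap* if $c_i'\le aJ/(2k)$. If cheap elements were often accepted, the agent could postpone some of them and probe them only after learning that a jackpot there would be acceptable.

**Lemma 5.3.** *Fix a class $Q$. With probability at most $\beta=m^{-2}$, the agent finds no jackpot and proposes a solution $S$ with $q(S)\ge1/k$ that contains a cheap element of $Q$ with $X_i=1$.*

*Proof.* Suppose the probability exceeds $\beta$.

*There are many substitutes.* A *pattern* $A$ assigns positive principal values to some elements that lie in the group of $Q$ but outside $Q$. It *occurs* if these values are realized. We have
$$\sum_A\Pr[A\text{ occurs}]\le(1+\nu)^{kM}\le2.\tag{10}$$
Let $F(A)$ be the set of cheap $i\in Q$ for which some solution with $q\ge1/k$ consists of $i$ with value $1$, the pattern $A$, and blanks. For each such $i$, fix a suitable set $B(i,A)$ of blank elements. The mechanism is private-value, so it does not matter whether a value of $1$ is ordinary or a jackpot.

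By (10), the probability that some occurring $A$ has $|F(A)|<\beta M/4$ and a non-blank element in $F(A)$ is at most $2(\beta M/4)\nu\le\beta/2$. Call a run *good* if it finds no jackpot, its proposal lies in the group of $Q$, and the non-blank part $A^*$ of that proposal outside $Q$ satisfies $|F(A^*)|\ge\beta M/4$. The agent's run is then good with probability at least $\beta/2$.

*The deviation.* Put each element of $Q$ in a set $D$ independently with probability $\beta^2$.

1. Simulate the agent's strategy, but skip the elements of $D$ and pretend that they are blank.
2. If the simulated run is good, probe the set $G$ of those $i\in D\cap F(A^*)$ for which no element of $B(i,A^*)$ has been found non-blank. Otherwise let $G=\emptyset$.

At the first jackpot $i$ in either stage, switch to the strategy defining $W_i$ at the current true history. If there is no jackpot, propose nothing. The expected utility of this deviation is at least the expected total surplus of its probes in the two stages.

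*The first stage loses little.* Given $D$, the simulated outcomes have the law of the true outcomes conditioned on $D$ being blank. That event has probability at least $1/2$. By (8) and Lemma 5.2, the expected surplus of the first stage is at least
$$-2\,\mathbb E{\sum}'|s_t|-na\varepsilon\ge-\widetilde O(m^{-13}).$$

*The second stage gains more.* When $D$ is truly blank, the simulation agrees with the agent's original run, which is independent of $D$. Also, $\mathbb E[|D|\mathbf 1\{D\text{ is not all blank}\}]\le\nu\,\mathbb E|D|^2$. By (10), the condition on $B(i,A^*)$ excludes at most $2Mk\nu$ elements in expectation. Hence
$$\mathbb E|G|\ge\beta^2\cdot\frac{\beta M}4\cdot\frac\beta2-\nu(\beta^4M^2+\beta^2M)-2Mk\nu\ge\frac{\beta^4M}{10}.$$
For $i\in G$, probing the rest of $B(i,A^*)$ shows that
$$W_i\ge(1-k\nu)J/k-ck\ge3J/(4k).$$
Since $i$ is cheap, its surplus is at least $aJ/(4k)$ throughout the second stage. It is reached with probability at least $1/2$. The second stage therefore has expected surplus at least
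$$\frac{aJ}{8k}\,\mathbb E|G|\ge\frac{m^{-10}}{80k}.$$
For large $k$, the deviation earns more than $U^*=\widetilde O(m^{-13})$, a contradiction. ∎

### 5.4 The Agent Enters Few Groups

Call an early probe *promising* if $W_{i_t}(h_t)\ge J/(4k)$. The agent *enters* a group when a promising probe in it first returns an ordinary outcome.

Every promising probe has a *witness*: a solution with $q\ge1/(8k)$ that consists of $i_t$ with value $1$, outcomes from $h_t$, and blanks at unprobed elements. Otherwise, reaching $q\ge1/(8k)$ would require a new non-blank outcome in the group, and we would have
$$W_{i_t}(h_t)\le J\Big(\frac1{8k}+kM\nu\Big)<\frac J{4k}.$$
The mechanism is private-value, so the witness is equally acceptable when $i_t$ is ordinary.

**Lemma 5.4.** *The expected number of entered groups is at most $3$.*

*Proof.* Consider the probes that the agent makes when every outcome is blank. If there are fewer than $\ell$, he enters at most $m\ell\nu\le1$ groups in expectation. Otherwise, each of the first $\ell$ is reached with probability at least $1/2$. By (6), one of them has $\lambda_t=\widetilde O(m^{-40})$. Let $g_0$ be its group, and let $h$ be the history $h_t$ followed by a prize at $i_t$.

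*Other groups offer almost no utility.* Let $V_g$ be the agent's optimal utility when he is confined to group $g$. For $g\ne g_0$, let $\sigma$ attain $V_g$. Let $\mathcal B$ be the event that all elements of $g_0$ unprobed in $h$ are blank, so $\Pr[\mathcal B]\ge1/2$. Given $h$ and $\mathcal B$, a proposal containing the prize has reward at most $2ck$.

The variable $U_\sigma$ and the event $\mathcal B$ concern different groups, so they are independent given any history. Applying (7) at each final history gives
$$\Pr[\mathcal B]\cdot\mathbb E[U_\sigma\mid h]\le\mathbb E[\rho\mathbf 1_{\mathcal B}\mid h]\le2ck+kJ\lambda_t=\widetilde O(m^{-20}).$$
Within $g$, conditioning on $h$ only fixes at most $\ell$ blanks. Since $U_\sigma\le kJ$,
$$V_g\le\widetilde O(m^{-20})+kJ\ell\nu=\widetilde O(m^{-20}).\tag{11}$$

*Abandoning an entered group wastes utility.* Let $u_g$ be the agent's expected reward from group $g$ minus his expected payments in $g$. A strategy confined to $g$ can earn $u_g$ by privately sampling the other groups and simulating the agent. In particular,
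$$u_{g_0}\le V_{g_0}\le U^*=\sum_gu_g,\qquad\text{so}\qquad\sum_{g\ne g_0}u_g\ge0.$$

Let $o_g$ be the probability that $g$ is entered but the proposal uses no element of $g$. In that event, the confined strategy can instead probe the missing blanks in the witness of the entering probe, and then propose the witness. The probability that $g$ is entered and one of these elements is non-blank is at most $k\nu$. Hence
$$V_g\ge u_g+(o_g-k\nu)\frac y{8k}-ck.$$
Summing over $g\ne g_0$ and using (11) gives $\sum_{g\ne g_0}o_g=\widetilde O(m^{-4})$. The only other groups that can be entered are $g_0$ and the group of the proposal. ∎

*Proof of Theorem 5.1.* By (5), it suffices to show that $\mathbb E[q(S)N(S)]\le5$.

Runs with $q(S)<1/k$ contribute at most $1$. Runs that find a jackpot contribute at most $k\cdot na=o(1)$. In the remaining runs, cheap elements contribute at most $mk\beta=o(1)$ by Lemma 5.3. It remains to count the ordinary outcomes found by early probes of elements that are not cheap.

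If such a probe is not promising, then $s_t\le-aJ/(4k)$. By Lemma 5.2, the expected number of ordinary outcomes found by these probes is at most
$$\nu\cdot\frac{4k}{aJ}\cdot\widetilde O(m^{-13})=\widetilde O(m^{-11}).$$

Finally, once a group is entered, it yields at most $kM\nu$ further ordinary outcomes in expectation. By Lemma 5.4, promising probes therefore contribute at most $3(1+kM\nu)=3+o(1)$. The total is at most $4+o(1)\le5$. ∎

Taking the largest $k\le r$ whose instance has at most $n$ elements, and using Theorem 4.7, we obtain the following.

**Corollary 5.5.** *Consider the shared-cost model with at most $n$ elements, downward-closed constraints of rank at most $r$, and ties broken in favor of the principal. The delegation gap of private-value mechanisms, whether deterministic or binary lottery, is*
$$\Omega\Big(\frac1r+\frac1{\log n}\Big)\qquad\text{and}\qquad O\Big(\frac1r+\frac{\log\log n}{\log n}\Big).$$
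*In particular, it is $\Theta(1/r)$ whenever $r=O(\log n/\log\log n)$.*

## 6 Open Questions

- Can a principal who verifies the agent's realized values achieve a constant gap? Theorem 4.7 applies to her, but our impossibility proof does not, because she can reject jackpots.
- Do lotteries over several nonempty solutions give a constant gap, without any discount, when the agent's values are private?
- Can the factor of $\log\log n$ between our two bounds be removed?
- Viability is defined by a recursion over all bundles. Can a comparable mechanism be computed efficiently, given an optimization oracle for the constraint?
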